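\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}

\title[Localisation with several constraints]{Localisation with several constraints in arbitrary metric measure spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a quantitative localisation theorem that requires neither curvature nor a linear structure. Let $\mu$ be a probability measure on a separable metric space such that every $1$-Lipschitz function has variance at most $\sigma^2$, and let $n$ integrable functions be given. Then $\mu$ is a finite mixture of probability measures, each of which gives these functions exactly the same integrals as $\mu$ and lies at mean distance at most $80\sigma\sqrt n\log_2(2n)$ from a point. If $\mu$ has no atoms, the mixture can be realised by a partition of the space.

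The factor $\sqrt n$ cannot be improved. We remove the logarithm under Gaussian concentration, with the subgaussian constant in place of $\sigma$, and in normed spaces whose squared norm satisfies a martingale triangle inequality up to a constant. Applications concern Riemannian manifolds, simultaneous transport of several measures, and product spaces.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this article is to show that a probability measure can be cut into small pieces, each of which satisfies $n$ prescribed linear constraints exactly, and to determine how the size of the pieces depends on $n$. For one constraint, such a decomposition is supplied by Kantorovich--Rubinstein duality. We prove that, in every separable metric space, the passage to $n$ constraints costs a factor $\sqrt n$, up to a logarithm.

Let $\mu$ be a Borel probability measure on a separable metric space $(X,d)$. Its \emph{spread constant}, cf.\ \cite{ABS}, is
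\[
\sigma^2=\sup\{\Var_\mu(u)\mid u\colon X\to\R\text{ is $1$-Lipschitz}\}.
\]
Suppose that $\sigma<\infty$ and let $f\in L^1(\mu;\R^n)$ be arbitrary. Our main result, Theorem \ref{thm:main}, provides a finite convex combination of probability measures $\mu=\sum_jt_j\mu_j$ and points $z_j\in X$ such that, for every $j$,
\begin{equation}\label{eqn:main}
\int_Xf\,d\mu_j=\int_Xf\,d\mu\quad\text{and}\quad\int_Xd(x,z_j)\,d\mu_j(x)\leq 80\,\sigma\sqrt n\,\log_2(2n).
\end{equation}
The bound depends on the space only through $\sigma$, and on $f$ only through $n$.

Our starting point is the work of Ciosmak \cite{Ciosmak}. It interprets transport problems as problems about Choquet representations, exploits classes of functions that are stable under maxima, and introduces the martingale triangle inequality. It also names generalisations of the localisation technique as a direction for further study. These three ideas all enter below.

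\subsection{General description of the method}

By a separation argument, the whole decomposition exists as soon as one can find a single small piece for any $n+1$ constraints. Linear programming duality then expresses the least mean distance from $z$ of a piece that annihilates a centred map $g$ as, in essence,
\[
\sup_h\varphi_z(h),\quad\text{where}\quad\varphi_z(h)=\inf_x\big(\langle h,g(x)\rangle+d(x,z)\big).
\]
The function $\varphi_z(h)$ is concave in $h$ and $1$-Lipschitz in $z$, and its mean in $z$ is non-positive for every $h$. What is needed is therefore an approximate interchange of a supremum with an integral. This is Theorem \ref{thm:minimax}.

A bound on variances is too weak for a union bound over a net. Instead we use that the maximum of $\varphi_z$ over a ball is again $1$-Lipschitz in $z$. Together with Bessel's inequality, this shows that doubling the radius of the ball increases the largest mean of the maximum by $O(\sigma\sqrt n)$. In a suitable Euclidean structure, $O(\log n)$ doublings suffice. The averaged gradient that appears in this argument is a functional form of the Steiner point, cf.\ \cite{PY,Sellke}.

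\subsection{Localisation}

The localisation technique originates in the bisection arguments of Payne and Weinberger \cite{PW}, Gromov and Milman \cite{GM}, and Lov\'asz and Simonovits \cite{LS}. In Euclidean spaces and on spheres it extends to several constraints, see Gromov \cite{Gromov} and Fradelizi and Gu\'edon \cite{FG}. For the standard Gaussian measure, it gives pieces of dimension at most $n$ and of variance at most $n$. These arguments rely on a large supply of convex subsets.

Klartag \cite{Klartag} obtained localisation with one constraint on Riemannian manifolds from Kantorovich--Rubinstein duality, and Cavalletti and Mondino \cite{CM} extended it to metric measure spaces with curvature bounds. The pieces are geodesics on which a $1$-Lipschitz function is an isometry, so their average variance is at most $\sigma^2$.

For $n$ constraints, Klartag \cite[Chapter 6]{Klartag} proposed to use the sets on which an optimal $1$-Lipschitz map into $\R^n$ is an isometry. Such pieces have average variance at most $n\sigma^2$. However, Ciosmak \cite{CiosmakVector} showed that for $n\geq2$ they need not satisfy the constraints, even in Euclidean space.

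By (\ref{eqn:main}), pieces that satisfy the constraints and have essentially the predicted size exist nevertheless, and they exist in every separable metric space. We are not aware of an earlier result of this kind, even for Riemannian manifolds of positive Ricci curvature. Our theorems control the size of the pieces only. We do not claim that the pieces are convex or that they inherit a curvature bound.

\subsection{Gaussian concentration}

If $1$-Lipschitz functions are subgaussian with constant $s$, then the bound in (\ref{eqn:main}) can be replaced by $4s\sqrt n$, see Theorem \ref{thm:main}. The proof compares the maximum of a log-concave function with its integrals, in the spirit of \cite{Fradelizi}.

\subsection{Martingale triangle inequality}

Suppose that $X$ is a normed space and that
\begin{equation}\label{eqn:smooth}
\E\|x+\xi\|^2\leq\|x\|^2+S^2\,\E\|\xi\|^2
\end{equation}
for all $x\in X$ and all centred random vectors $\xi$ with finitely many values. For $S=1$ this is the martingale triangle inequality of \cite{Ciosmak} for the cost $\|x-y\|^2$, and it holds in Hilbert spaces. In Theorem \ref{thm:smooth} we obtain pieces with quadratic mean radius at most $3S\sigma\sqrt n$. In Euclidean space this is, up to a factor of three, the size that Klartag's proposal would have given. The proof composes one-constraint localisations. It uses the splitting into forward and backward martingales from \cite{LZ,NPSS}.

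\subsection{Applications}

On a weighted Riemannian manifold with spectral gap $\lambda_1$, any $n$ integrable functions are equidistributed by a finite partition whose cells have mean radius $O(\sqrt{n/\lambda_1}\log(2n))$. If the Bakry--\'Emery Ricci curvature is at least $K>0$, the radius is at most $4\sqrt{n/K}$. See Corollary \ref{col:manifold}.

Given $m$ independent discrete random variables and $n$ integrable statistics of them, one can alter at most $2\sqrt{mn}$ of the variables on average so that the altered data do not change the expectation of any of the statistics. For $n\leq m$ this is optimal up to a factor of $16$, see Corollary \ref{col:product}. For statistics with finitely many values, related estimates follow from Marton's coupling \cite{Marton}. Here the statistics are arbitrary.

\subsection{Further research}

We do not know whether the logarithm in (\ref{eqn:main}) is ever necessary. It would also be of interest to decide whether, under a lower bound on the Ricci curvature, pieces of radius $O(\sqrt{n/K})$ can be chosen to satisfy a Poincar\'e inequality with constant $O(1/K)$.

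\subsection*{Outline of the article}

In Section \ref{s:reduction} we reduce localisation to the existence of one piece, see Proposition \ref{pro:reduction}.

In Section \ref{s:concave} we study concave families of Lipschitz functions, see Theorem \ref{thm:minimax}.

In Section \ref{s:metric} we prove the main result, see Theorem \ref{thm:main}.

In Section \ref{s:smooth} we treat normed spaces that satisfy (\ref{eqn:smooth}), see Theorem \ref{thm:smooth}.

In Section \ref{s:applications} we give lower bounds and applications.

\section{Reduction to a single piece}\label{s:reduction}

Throughout, $(X,d)$ is a separable metric space and $\mu$ is a Borel probability measure on $X$ with finite spread constant $\sigma^2$. In particular $\mu$ has a finite second moment. If $\sigma=0$, then $\mu$ is a Dirac measure and our upper bounds are trivial, so we assume that $\sigma>0$.

The \emph{subgaussian constant} of $\mu$ is the least $s\in[0,\infty]$ such that
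\[
\int_Xe^{\lambda(u-\int u\,d\mu)}\,d\mu\leq e^{\lambda^2s^2/2}
\]
for all $\lambda\in\R$ and all $1$-Lipschitz $u$. We have $\sigma\leq s$. For a probability measure $\nu$ on $X$ and $p\in\{1,2\}$ we put
\[
\rad_p(\nu)=\inf_{z\in X}\Big(\int_Xd(x,z)^p\,d\nu(x)\Big)^{1/p}.
\]

\begin{definition}
Let $f\in L^1(\mu;\R^n)$. A \emph{localisation} of $(\mu,f)$ is a finite convex combination $\mu=\sum_jt_j\mu_j$, with all $t_j>0$, of Borel probability measures such that $\int f\,d\mu_j=\int f\,d\mu$ for every $j$. The measures $\mu_j$ are its \emph{pieces}. It is \emph{given by a partition} if the pieces are the normalised restrictions of $\mu$ to the cells of a finite Borel partition of $X$.
\end{definition}

Let $\epsilon>0$. There are a finite Borel partition $\cA$ of $X$ into sets of positive measure and points $x_A\in X$ such that
\begin{equation}\label{eqn:partition}
\sum_{A\in\cA}\int_Ad(x,x_A)^2\,d\mu(x)\leq\epsilon^2.
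\end{equation}
Indeed, cover $X$ by a sequence of balls of radius $\epsilon/2$ and make them disjoint. Keep sufficiently many of them, with their centres, and assign a fixed point to the remainder. Null cells are merged with other cells.

We fix such a partition. We write $w_A=\mu(A)$, and $\mu_A$ for the normalised restriction of $\mu$ to $A$. Let $\Delta$ be the simplex of probability vectors indexed by $\cA$, and let $\mu_q=\sum_Aq_A\mu_A$ for $q\in\Delta$. Thus $\mu_w=\mu$. A family of vectors $(g_A)_{A\in\cA}$ is \emph{centred} if $\sum_Aw_Ag_A=0$.

\begin{proposition}\label{pro:reduction}
Let $p\in\{1,2\}$ and $\rho>0$. Suppose that for every centred family $(g_A)$ in $\R^{n+1}$ there is $q\in\Delta$ with
\[
\sum_Aq_Ag_A=0\quad\text{and}\quad\rad_p(\mu_q)\leq\rho.
\]
Then, for every $f\in L^1(\mu;\R^n)$, there is a localisation of $(\mu,f)$ whose pieces satisfy $\rad_p(\mu_j)\leq\rho$. If $\mu$ has no atoms and $\rho'>\rho$, then there is a localisation given by a partition whose pieces satisfy $\rad_p(\mu_j)<\rho'$.
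\end{proposition}

\begin{proof}
We may assume that $\int f\,d\mu=0$. Put $f_A=\int f\,d\mu_A$ and
\[
\mathcal Q=\Big\{q\in\Delta\Bigm|\sum_Aq_Af_A=0,\ \rad_p(\mu_q)\leq\rho\Big\}.
\]
This set is compact. To see this, fix $z_0\in X$ and let $D=\max_A\|d(\cdot,z_0)\|_{L^p(\mu_A)}$. By the triangle inequality, the infimum defining $\rad_p(\mu_q)$ may be restricted to points $z$ with $d(z,z_0)\leq2D$. For such points $\int d(\cdot,z)^p\,d\mu_A\leq(3D)^p$. Hence $\rad_p(\mu_q)^p$ is an infimum of uniformly Lipschitz functions of $q$, and so it is continuous.

Suppose that $w$ does not belong to the convex hull of $\mathcal Q$, which is compact. Then there is a centred family of real numbers $(F_A)$ such that $\sum_Aq_AF_A>0$ for all $q\in\mathcal Q$. The assumption, applied to $g_A=(f_A,F_A)$, gives $q\in\mathcal Q$ with $\sum_Aq_AF_A=0$, a contradiction. Therefore $w=\sum_jt_jq^j$ with finitely many $q^j\in\mathcal Q$ and $t_j>0$. The measures $\mu_j=\mu_{q^j}$ are the required pieces.

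Now let $\mu$ have no atoms. Choose $z_j$ with $\|d(\cdot,z_j)\|_{L^p(\mu_j)}<\rho'$. The functions $\eta_j=t_j\,d\mu_j/d\mu$ are non-negative and sum to one. By the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}, for any integrable map $G$ with values in a finite-dimensional space there is a Borel partition $(B_j)$ with $\int_{B_j}G\,d\mu=\int\eta_jG\,d\mu$ for all $j$. We apply it to the map whose components are $1$, $f$ and all the functions $d(\cdot,z_j)^p$.
\end{proof}

\section{Concave families of Lipschitz functions}\label{s:concave}

In this section $\E$ denotes integration in the variable $z$ with respect to $\mu$. We write $|\cdot|$ for the Euclidean norm and $B(h,\kappa)$ for closed Euclidean balls.

\begin{definition}
A \emph{concave Lipschitz family} on $\R^N$ is a collection $(\varphi_z)_{z\in X}$ of concave functions $\varphi_z\colon\R^N\to\R$ such that
\[
|\varphi_z(h)-\varphi_{z'}(h)|\leq d(z,z')\quad\text{for all }z,z'\in X\text{ and }h\in\R^N.
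\]
Its \emph{mean} is the finite concave function $\bar\varphi(h)=\E\varphi_z(h)$. The family is \emph{coercive} if $\bar\varphi(h)\to-\infty$ as $|h|\to\infty$.
\end{definition}

Note that $|\varphi_z-\bar\varphi|\leq\int d(z,\cdot)\,d\mu$. This justifies all uses of Fubini's theorem below. It also shows that each member of a coercive family attains its maximum.

\begin{theorem}\label{thm:minimax}
Let $N\geq1$ and let $(\varphi_z)$ be a coercive concave Lipschitz family on $\R^N$.
\begin{enumerate}
\item[(i)] There is $z\in X$ such that
\[
\max\varphi_z\leq\max\bar\varphi+(44+12\log_2N)\,\sigma\sqrt N.
\]
\item[(ii)] If the subgaussian constant $s$ is finite, then
\[
\E\max\varphi_z\leq\max\bar\varphi+s\sqrt{8N\log2}.
\]
\end{enumerate}
\end{theorem}

We shall use that $1$-Lipschitz functions $u_1,\dotsc,u_k$ satisfy
\begin{equation}\label{eqn:max}
\E\max_iu_i\leq\max_i\E u_i+\Big(\sum_{i=1}^k\Var_\mu(u_i)\Big)^{1/2}\leq\max_i\E u_i+\sigma\sqrt k.
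\end{equation}
The main step is the following doubling estimate.

\begin{lemma}\label{lem:doubling}
Let $(\chi_z)$ be a concave Lipschitz family on $\R^N$. For $\kappa>0$ put
\[
M(\kappa)=\sup_{h_0\in\R^N}\E\max_{B(h_0,\kappa)}\chi_z.
\]
Then $M(2\kappa)\leq M(\kappa)+4\sigma\sqrt N$.
\end{lemma}

\begin{proof}
The functions $\psi_z(h)=\max_{B(h,\kappa)}\chi_z$ form a concave Lipschitz family, and $\bar\psi\leq M(\kappa)$. Let $\Psi_z(h)$ be the average of $\psi_z$ over $B(h,\kappa)$. Then $\Psi_z$ is concave, and $\bar\Psi\leq M(\kappa)$. If $h'\in B(h,\kappa)$, then $\psi_z(h')\geq\chi_z(h)$. Hence
\[
\Psi_z\geq\chi_z\quad\text{on }\R^N.
\]

By the divergence theorem, $\Psi_z$ is continuously differentiable and
\[
\nabla\Psi_z(h)=\frac N\kappa\int_{S^{N-1}}\psi_z(h+\kappa\theta)\,\theta\,d\theta,
\]
where $d\theta$ is the uniform probability on the sphere. The same formula relates $\bar\Psi$ to $\bar\psi$. The functions $\sqrt N\theta_1,\dotsc,\sqrt N\theta_N$ are orthonormal in $L^2(d\theta)$. Bessel's inequality therefore gives, for every $h$,
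\begin{equation}\label{eqn:bessel}
\E|\nabla\Psi_z(h)-\nabla\bar\Psi(h)|^2\leq\frac N{\kappa^2}\int_{S^{N-1}}\E\big(\psi_z-\bar\psi\big)^2(h+\kappa\theta)\,d\theta\leq\frac{N\sigma^2}{\kappa^2}.
\end{equation}

Fix $h_0$ and let $h_1$ maximise $\bar\Psi$ over $B(h_0,2\kappa)$. The point $h_1$ does not depend on $z$. For $h\in B(h_0,2\kappa)$ we have $\langle\nabla\bar\Psi(h_1),h-h_1\rangle\leq0$ and $|h-h_1|\leq4\kappa$. By concavity,
\begin{align*}
\chi_z(h)\leq\Psi_z(h)&\leq\Psi_z(h_1)+\langle\nabla\Psi_z(h_1),h-h_1\rangle\\
&\leq\Psi_z(h_1)+4\kappa\,|\nabla\Psi_z(h_1)-\nabla\bar\Psi(h_1)|.
\end{align*}
We take the maximum over $h\in B(h_0,2\kappa)$, integrate in $z$ and apply (\ref{eqn:bessel}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Subtracting a constant, we may assume that $\max\bar\varphi=0$.

We first prove (i). Put $T=\sigma\sqrt N$. The set $K=\{\bar\varphi\geq-T\}$ is convex and compact and has non-empty interior. By John's theorem \cite{John}, after an affine change of the variable $h$ we have
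\[
B(0,1)\subset K\subset B(0,N).
\]
Let $h_*\in K$ be a maximiser of $\bar\varphi$. If $h\notin K$, then the segment from $h_*$ to $h$ meets the boundary of $K$ within distance $2N$ of $h_*$. By concavity, $\bar\varphi(h)\leq-T|h-h_*|/(2N)$. If $h\in K$, then $\bar\varphi(h)\leq0\leq T-T|h-h_*|/(2N)$. Since $|h_*|\leq N$, in both cases
\begin{equation}\label{eqn:decay}
\bar\varphi(h)\leq\frac{3T}2-\frac T{2N}|h|.
\end{equation}

Let $v$ be one of the $2N$ vectors $\pm\frac T{2N}e_i$, and consider the concave Lipschitz family
\[
\chi_z(h)=\varphi_z(h)+\langle v,h\rangle.
\]
By (\ref{eqn:decay}), $\bar\chi\leq3T/2$ on $\R^N$. Since $B(0,1)\subset K$, we also have $\bar\chi\geq-3T/2$ on $B(0,1)$.

Let $\kappa_0=N^{-1/2}$, so that $B(0,\kappa_0)$ lies in the convex hull of the points $\pm e_i$. If $h\in B(h_0,\kappa_0)$, then $h_0/2$ is the midpoint of $h$ and of $h_0-h\in B(0,\kappa_0)$. Hence
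\[
\chi_z(h)\leq2\chi_z(h_0/2)-\chi_z(h_0-h)\leq2\chi_z(h_0/2)+\max_{i,\pm}\big(-\chi_z(\pm e_i)\big).
\]
By (\ref{eqn:max}), the function $M$ associated with $(\chi_z)$ satisfies
\[
M(\kappa_0)\leq3T+\frac{3T}2+\sigma\sqrt{2N}\leq6T.
\]
Put $k=\lceil3\log_2N\rceil+7$ and $R=2^k\kappa_0$. Applying Lemma \ref{lem:doubling} $k$ times, we get
\[
\E\max_{B(0,R)}\chi_z\leq(6+4k)T.
\]

We now take the maximum over the $2N$ choices of $v$. By (\ref{eqn:max}), the function
\[
Y_z=\max_{|h|\leq R}\Big(\varphi_z(h)+\frac T{2N}\|h\|_\infty\Big)
\]
satisfies $\E Y_z\leq(8+4k)T$. Since $0\in K$, the negative part of $\varphi_z(0)$ satisfies $\E\varphi_z(0)_-\leq T+\sigma\leq2T$. So there is $z\in X$ such that
\begin{equation}\label{eqn:choice}
Y_z+2\varphi_z(0)_-\leq(12+4k)T\leq(44+12\log_2N)T<64NT.
\end{equation}
If $|h|=R$, then $\|h\|_\infty\geq2^k/N\geq128N^2$. For such $h$, (\ref{eqn:choice}) yields
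\[
\varphi_z(h)\leq Y_z-64NT<-2\varphi_z(0)_-\leq\varphi_z(0).
\]
By concavity, $\varphi_z$ attains its global maximum in $B(0,R)$. This maximum is at most $Y_z$, and (\ref{eqn:choice}) proves (i).

We turn to (ii). For $\lambda>0$ put
\[
Z_z(\lambda)=\int_{\R^N}e^{\lambda\varphi_z(h)}\,dh,\qquad\bar Z(\lambda)=\int_{\R^N}e^{\lambda\bar\varphi(h)}\,dh.
\]
These integrals are finite, because a coercive concave function decreases at least linearly. Let $h_z$ maximise $\varphi_z$. By concavity,
\[
2^NZ_z(2\lambda)=\int_{\R^N}e^{2\lambda\varphi_z((h+h_z)/2)}\,dh\geq e^{\lambda\max\varphi_z}Z_z(\lambda).
\]
Thus
\begin{equation}\label{eqn:gibbs}
\lambda\max\varphi_z\leq N\log2+\log Z_z(2\lambda)-\log Z_z(\lambda).
\end{equation}
By Jensen's inequality, the definition of $s$ and the inequality $\bar\varphi\leq0$,
\[
\E\log Z_z(2\lambda)\leq\log\E Z_z(2\lambda)\leq2\lambda^2s^2+\log\bar Z(2\lambda)\leq2\lambda^2s^2+\log\bar Z(\lambda).
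\]
Let $\gamma$ be the probability measure with density $e^{\lambda\bar\varphi}/\bar Z(\lambda)$. Again by Jensen's inequality,
\[
\log\frac{Z_z(\lambda)}{\bar Z(\lambda)}=\log\int e^{\lambda(\varphi_z-\bar\varphi)}\,d\gamma\geq\lambda\int(\varphi_z-\bar\varphi)\,d\gamma,
\]
and the right-hand side has mean zero. Integrating (\ref{eqn:gibbs}), we obtain
\[
\E\max\varphi_z\leq\frac{N\log2}\lambda+2\lambda s^2.
\]
Optimisation in $\lambda$ completes the proof.
\end{proof}

\section{Localisation in metric spaces}\label{s:metric}

\begin{theorem}\label{thm:main}
Let $\mu$ be a Borel probability measure on a separable metric space, with finite spread constant $\sigma^2$. Let $n\geq1$ and $f\in L^1(\mu;\R^n)$.
\begin{enumerate}
\item[(i)] There is a localisation of $(\mu,f)$ all of whose pieces satisfy
\[
\rad_1(\mu_j)\leq80\,\sigma\sqrt n\,\log_2(2n).
\]
\item[(ii)] If the subgaussian constant $s$ of $\mu$ is finite, there is a localisation of $(\mu,f)$ all of whose pieces satisfy
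\[
\rad_1(\mu_j)\leq4s\sqrt n.
\]
\end{enumerate}
If $\sigma>0$, the inequalities may be taken strict. If $\mu$ has no atoms, then in both cases the localisation may be taken to be given by a partition.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and a partition $\cA$ that satisfies (\ref{eqn:partition}). Let $A(z)$ be the cell that contains $z$. The functions
\[
c_A(z)=\int_Xd(x,z)\,d\mu_A(x)
\]
are $1$-Lipschitz. By the triangle inequality through $x_A$ and by (\ref{eqn:partition}),
\begin{equation}\label{eqn:own}
\int_Xc_{A(z)}(z)\,d\mu(z)\leq2\sum_A\int_Ad(x,x_A)\,d\mu(x)\leq2\epsilon.
\end{equation}

We verify the assumption of Proposition \ref{pro:reduction} with $p=1$. Let $(g_A)$ be a centred family in $\R^{n+1}$. We identify its linear span with $\R^N$, where $N\leq n+1$. If $N=0$, then by (\ref{eqn:own}) some $\mu_A$ has $\rad_1(\mu_A)\leq2\epsilon$, which suffices. So let $N\geq1$, and put
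\[
\varphi_z(h)=\min_{A\in\cA}\big(\langle h,g_A\rangle+c_A(z)\big).
\]
This is a concave Lipschitz family. The vectors $g_A$ span $\R^N$ and have mean zero with respect to positive weights. Hence $\min_A\langle h,g_A\rangle<0$ for all $h\neq0$, and the family is coercive. Taking $A=A(z)$ in the minimum and using (\ref{eqn:own}), we find that for all $h$
\[
\bar\varphi(h)\leq\Big\langle h,\sum_Aw_Ag_A\Big\rangle+2\epsilon=2\epsilon.
\]
By linear programming duality,
\[
\max\varphi_z=\min\Big\{\sum_Aq_Ac_A(z)\Bigm|q\in\Delta,\ \sum_Aq_Ag_A=0\Big\}.
\]
Since $\sum_Aq_Ac_A(z)=\int d(\cdot,z)\,d\mu_q$, Theorem \ref{thm:minimax} gives $q\in\Delta$ with $\sum_Aq_Ag_A=0$ and $\rad_1(\mu_q)\leq\rho$. As $N\leq2n$, we may take
\[
\rho=2\epsilon+56\sqrt2\,\sigma\sqrt n\,\log_2(2n)\quad\text{in case (i),}
\]
and
\[
\rho=2\epsilon+4\sqrt{\log2}\;s\sqrt n\quad\text{in case (ii).}
\]
We have $56\sqrt2<80$ and $\log2<1$. For small $\epsilon$, the theorem therefore follows from Proposition \ref{pro:reduction}.
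\end{proof}

\begin{remark}
If $X$ is Polish, the pieces can be decomposed further into extreme points. By \cite{WW} and \cite{Winkler}, a probability measure is a mixture of measures with at most $k+1$ atoms that give the same integrals to $k$ prescribed integrable functions. Apply this to $\mu_j$ and to the functions $f$ and $d(\cdot,z_j)$, with $z_j$ as in (\ref{eqn:main}). Then $\mu$ is represented by measures with at most $n+2$ atoms, each of which satisfies (\ref{eqn:main}). Thus the Choquet representation of a measure with prescribed moments, cf.\ \cite[Section 3]{Ciosmak}, can be made local at the cost of one more atom.
\end{remark}

\section{Martingale triangle inequality}\label{s:smooth}

Condition (\ref{eqn:smooth}) is a martingale form of uniform smoothness of the squared norm, cf.\ \cite[Section 7]{Ciosmak}. By induction, it implies that
\begin{equation}\label{eqn:type}
\E\Big\|\sum_t\xi_t\Big\|^2\leq S^2\sum_t\E\|\xi_t\|^2
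\end{equation}
for every finite sequence of martingale differences with finitely many values.

\begin{theorem}\label{thm:smooth}
Let $X$ be a separable normed space that satisfies (\ref{eqn:smooth}), and let $\mu$ be a Borel probability measure on $X$ with finite spread constant $\sigma^2$. Let $n\geq1$ and $f\in L^1(\mu;\R^n)$. Then there is a localisation of $(\mu,f)$ all of whose pieces satisfy
\[
\rad_2(\mu_j)\leq3S\sigma\sqrt n.
\]
If $\mu$ has no atoms, it may be taken to be given by a partition.
\end{theorem}

We keep the notation of Section \ref{s:reduction}, and write $b(\pi)=\sum_A\pi_Ax_A$ for $\pi\in\Delta$. The next lemma is the discrete form of localisation with one constraint, cf.\ \cite{Klartag}.

\begin{lemma}\label{lem:one}
Let $(\psi_A)$ be a centred family of real numbers. There is a random element $\pi$ of $\Delta$, with finitely many values, such that $\E\pi=w$, $\sum_A\pi_A\psi_A=0$, and
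\[
\E\sum_A\pi_A\|x_A-b(\pi)\|^2\leq(\sigma+\epsilon)^2.
\]
\end{lemma}

\begin{proof}
The measures $(w_A(\psi_A)_+)_A$ and $(w_A(\psi_A)_-)_A$ on $\cA$ have equal masses. By Kantorovich--Rubinstein duality, there are a coupling $\gamma$ of these measures and a $1$-Lipschitz function $u$ on $X$ such that
\[
u(x_A)-u(x_{A'})=\|x_A-x_{A'}\|\quad\text{whenever }\gamma_{AA'}>0.
\]
We have
\[
w=\sum_{\gamma_{AA'}>0}\gamma_{AA'}\Big(\frac{\delta_A}{\psi_A}+\frac{\delta_{A'}}{|\psi_{A'}|}\Big)+\sum_{\psi_A=0}w_A\delta_A.
\]
After normalisation of the summands, this represents $w$ as the mean of a random $\pi\in\Delta$ that annihilates $\psi$ and has at most two atoms. If the atoms $A,A'$ have weights $t,1-t$, then
\[
\sum_{B\in\cA}\pi_B\|x_B-b(\pi)\|^2=t(1-t)\|x_A-x_{A'}\|^2,
\]
and this is the variance of $B\mapsto u(x_B)$ under $\pi$. The mean of these variances is at most the variance of the same function under $w$. By (\ref{eqn:partition}), the latter is at most $(\sigma+\epsilon)^2$.
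\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Put $N=n+1$. Let $(g_A)$ be a centred family in $\R^N$, with coordinates $g_A^1,\dotsc,g_A^N$. We construct a Markov chain
\[
A_0,\ \pi_1,\ A_1,\ \dotsc,\ \pi_N,\ A_N
\]
in which every $A_t$ has law $w$.

Suppose that the chain is defined up to $A_{t-1}$. The numbers
\[
\psi_A=\E\big(g^t_{A_0}\mid A_{t-1}=A\big)
\]
form a centred family. Let $\pi_t$ have the law given by Lemma \ref{lem:one} for this family. Since $\E\pi_t=w$, we may continue the chain so that, given $\pi_t$, the cells $A_{t-1}$ and $A_t$ are independent and both have law $\pi_t$. By the Markov property,
\[
\E\big(g^t_{A_0}\mid\pi_t\big)=\E\big(\psi_{A_{t-1}}\mid\pi_t\big)=0.
\]
Using the Markov property once more, for each $t$, we obtain
\begin{equation}\label{eqn:balanced}
\E\big(g_{A_0}\mid A_N\big)=0.
\end{equation}

Now write
\[
x_{A_N}-x_{A_0}=\sum_{t=1}^N\big(x_{A_t}-b(\pi_t)\big)-\sum_{t=1}^N\big(x_{A_{t-1}}-b(\pi_t)\big).
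\]
The $t$-th term of the first sum has mean zero given $(A_0,\pi_1,\dotsc,A_{t-1},\pi_t)$, which determines the earlier terms. The $t$-th term of the second sum has mean zero given $(\pi_t,A_t,\dotsc,\pi_N,A_N)$, which determines the later terms. So (\ref{eqn:type}) applies to both sums, to the second in reversed order. With Lemma \ref{lem:one} this gives
\[
\big(\E\|x_{A_N}-x_{A_0}\|^2\big)^{1/2}\leq2S\sqrt N(\sigma+\epsilon).
\]

Given the chain, let $\xi$ have law $\mu_{A_0}$. By (\ref{eqn:partition}),
\[
\big(\E\|\xi-x_{A_N}\|^2\big)^{1/2}\leq\rho:=2S\sqrt N(\sigma+\epsilon)+\epsilon.
\]
Choose $A\in\cA$ with $\E(\|\xi-x_A\|^2\mid A_N=A)\leq\rho^2$, and let $q$ be the law of $A_0$ given $A_N=A$. Then $\rad_2(\mu_q)\leq\rho$, and $\sum_Bq_Bg_B=0$ by (\ref{eqn:balanced}). Since $2\sqrt{n+1}<3\sqrt n$, the theorem follows from Proposition \ref{pro:reduction} for small $\epsilon$.
\end{proof}

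\section{Lower bounds and applications}\label{s:applications}

We first show that the factor $\sqrt n$ is necessary.

\begin{proposition}\label{pro:lower}
Let $f$ be a $1$-Lipschitz map from $X$ into an $n$-dimensional normed space. Every localisation of $(\mu,f)$ satisfies
\[
\sum_jt_j\rad_1(\mu_j)\geq\frac12\int_X\Big\|f-\int_Xf\,d\mu\Big\|\,d\mu.
\]
In particular, let $\mu$ be the standard Gaussian measure on $\R^m$, for which $\sigma=s=1$, and let $f$ consist of $n\leq m$ coordinates. Then every localisation has a piece with $\rad_1(\mu_j)\geq\sqrt{n/(2\pi)}$.
\end{proposition}

\begin{proof}
For all $x,z\in X$ and all $j$,
\[
\Big\|f(x)-\int_Xf\,d\mu\Big\|=\Big\|f(x)-\int_Xf\,d\mu_j\Big\|\leq d(x,z)+\int_Xd(\cdot,z)\,d\mu_j.
\]
We integrate in $x$ with respect to $\mu_j$, take the infimum over $z$ and average over $j$. In the Gaussian case we use $|f|\geq n^{-1/2}\sum_i|f_i|$, whose right-hand side has mean $\sqrt{2n/\pi}$.
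\end{proof}

\begin{corollary}\label{col:manifold}
Let $M$ be a complete connected Riemannian manifold of positive dimension. Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure, with $V$ smooth, and let $f\in L^1(\mu;\R^n)$. Suppose that $\mu$ has spectral gap $\lambda_1>0$. Then there are a finite Borel partition $(B_j)$ of $M$ into sets of positive measure and points $z_j\in M$ such that, for all $j$,
\[
\frac1{\mu(B_j)}\int_{B_j}f\,d\mu=\int_Mf\,d\mu\quad\text{and}\quad\frac1{\mu(B_j)}\int_{B_j}d(x,z_j)\,d\mu(x)\leq\rho,
\]
where $\rho=80\sqrt{n/\lambda_1}\,\log_2(2n)$. If $\mathrm{Ric}+\nabla^2V\geq K>0$, one may take $\rho=4\sqrt{n/K}$.
\end{corollary}

\begin{proof}
The Poincar\'e inequality gives $\sigma^2\leq1/\lambda_1$. The curvature bound gives $s^2\leq1/K$, by the Bakry--\'Emery criterion and Herbst's argument, see \cite{Ledoux}. The measure has no atoms, so Theorem \ref{thm:main} applies in its partition form.
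\end{proof}

The main theorem also allows one to merge several measures with a single transport map.

\begin{corollary}
Let $\mu$ be a Borel probability measure without atoms on a separable metric space, with finite spread constant $\sigma^2$. Let $\nu_1,\dotsc,\nu_n$ be probability measures that are absolutely continuous with respect to $\mu$. Then there is a Borel map $\Theta\colon X\to X$ with finite range such that
\[
\Theta_\#\nu_1=\dots=\Theta_\#\nu_n=\Theta_\#\mu\quad\text{and}\quad\int_Xd(x,\Theta(x))\,d\mu(x)\leq80\,\sigma\sqrt n\,\log_2(2n).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to the densities $d\nu_i/d\mu$. The resulting cells satisfy $\nu_i(B_j)=\mu(B_j)$ for all $i$ and $j$. Let $\Theta=z_j$ on $B_j$, with $z_j$ as in (\ref{eqn:main}).
\end{proof}

Finally we turn to product spaces.

\begin{corollary}\label{col:product}
Let $\xi=(\xi_1,\dotsc,\xi_m)$ have independent coordinates with values in countable sets, and let $f(\xi)$ be an integrable random vector in $\R^n$. On an extension of the probability space there is a random vector $\zeta$, with values in the same product set, such that
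\[
\E\big(f(\xi)\mid\zeta\big)=\E f(\xi)\quad\text{and}\quad\E\,\#\{i\mid\xi_i\neq\zeta_i\}\leq2\sqrt{mn}.
\]
For independent fair bits and $n\leq m$, there is $f$ for which the first condition forces $\E\,\#\{i\mid\xi_i\neq\zeta_i\}\geq\sqrt{mn}/8$.
\end{corollary}

\begin{proof}
Let $\mu$ be the law of $\xi$ and let $d$ be the Hamming metric. The bounded differences inequality gives $s^2\leq m/4$, see \cite{Ledoux}. Take a localisation from Theorem \ref{thm:main}(ii) and points $z_j$ with $\int d(\cdot,z_j)\,d\mu_j\leq2\sqrt{mn}$. Given $\xi$, choose an index $J$, equal to $j$ with probability $t_j\frac{d\mu_j}{d\mu}(\xi)$. The law of $\xi$ given $J=j$ is $\mu_j$, so $\zeta=z_J$ has both properties.

For the lower bound, take $n$ disjoint groups of $r=\lfloor m/n\rfloor\geq m/(2n)$ bits, and let $f_k$ be the sum of the bits in the $k$-th group. The map $f$ is $1$-Lipschitz into $\ell_1^n$. By Khintchine's inequality with the optimal constant \cite{Szarek}, $\E|f_k(\xi)-r/2|\geq\sqrt{r/8}$. If $\zeta$ satisfies the first condition, then the conditional laws of $\xi$ given $\zeta$ form a localisation of $(\mu,f)$. Proposition \ref{pro:lower} now gives
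\[
\E\,d(\xi,\zeta)\geq\frac n2\sqrt{\frac r8}\geq\frac{\sqrt{mn}}8.\qedhere
\]
\end{proof}

\end{document}
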